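# Sparse Locally Private Streams under Feedback: Tight Large-Sample Error and an Exponential Accuracy Gain from Shuffling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online locally private protocols are usually analyzed on streams fixed in advance, although a service that acts on reports influences the data that follow. This work determines the cost of such feedback for sparse vector estimation and shows that shuffling removes it.

Consider $n$ users with $s$-sparse ternary streams of $T$ timestamps and $d$ dimensions, and a pure local budget $\epsilon\ge1$. Assume $T\ge Cse^{2\epsilon}$ and $n\ge d^2T^6$, where $C$ is an absolute constant. If future inputs may depend on reports that carry their senders' identities, the optimal total mean squared error is $\Theta\big(dT/(n(e^{\epsilon/s}-1))\big)$, even with full interaction. If reports are shuffled, it is $\Theta\big(dTs/(ne^{\epsilon})\big)$, as for fixed streams. For $s\ge\epsilon$, anonymity therefore reduces error by a factor $\Theta(e^\epsilon/\epsilon)$ *at the same local budget*. This factor can be polynomial in $n$. For $\epsilon\le1$, we also show that every unbiased offline randomizer, on any class of streams, can be matched up to a constant factor under shuffled feedback.

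## 1 INTRODUCTION

In online analytics with local differential privacy (LDP), users sanitize their streams as the data arrive, and a server tracks the population mean. When data change rarely, the core task is to estimate the mean of sparse ternary vectors [2, 3]. Wang, Li, Xin and Yang [1] gave a streamable mechanism, ExSub, with the optimal offline error rate for $\epsilon=O(1)$. They also proposed *online shuffling*, which anonymizes each reported symbol separately, as a way to amplify privacy.

Their motivation is continual decision making. This creates two difficulties that an analysis of fixed streams does not capture.

(1) **Feedback.** A service that acts on a user's reports affects that user's later data.

(2) **Stateful noise.** Accurate mechanisms correlate their noise over time. Earlier reports then indicate how responsive a user will be later.

**An example.** Run ExSub with $d=1$ and $s=2$. Give every user the first value $1$. Give the second value $1$ to users who reported $+1$, and $0$ to everyone else. Once its output has matched the input, ExSub makes all remaining outputs equally likely. The second report thus has mean zero in both groups, while the true mean is positive. This bias does not shrink with $n$.

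This work asks whether a better protocol can avoid such losses, and whether shuffling helps. On fixed streams, shuffling is post-processing and cannot improve accuracy at a given local budget. Under feedback it can, because it limits what later inputs depend on.

### 1.1 Our Contributions

Let $\mathcal S$ be the class of streams in $\{-1,0,1\}^{d\times T}$ with at most $s$ non-zero entries. Let $R_{\rm obl}$, $R_{\rm id}$ and $R_{\rm sh}$ denote the minimax total mean squared errors of pure $\epsilon$-LDP protocols in the three settings of Table 1. In both feedback settings, future inputs may depend on everything the server has received. Throughout, $C=2^{18}$; constants are not optimized.

**Theorem 1.1.** *Let $\epsilon\ge1$, and suppose that either*

*(a) $T\ge Cse^{2\epsilon}$ and $n\ge d^2T^6$, or*

*(b) $s=T=2$, $d\ge Ce^{2\epsilon}$ and $n\ge2d^4$.*

*Then, with absolute implied constants,*
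$$R_{\rm id}(\mathcal S)=\Theta\!\left(\frac{dT}{n(e^{\epsilon/s}-1)}\right),\qquad R_{\rm sh}(\mathcal S),\ R_{\rm obl}(\mathcal S)=\Theta\!\left(\frac{dTs}{ne^\epsilon}\right).$$
*The upper bounds use non-interactive protocols. The lower bounds hold for fully interactive protocols and arbitrary estimators.*

**Table 1: Optimal error under the assumptions of Theorem 1.1.**

| setting | inputs may depend on | MSE $\times\, n/(dT)$ | when $s\ge\epsilon$ |
|---|---|---|---|
| oblivious | no reports | $\Theta(se^{-\epsilon})$ | $\Theta(se^{-\epsilon})$ |
| identified | reports with identities | $\Theta(1/(e^{\epsilon/s}-1))$ | $\Theta(s/\epsilon)$ |
| shuffled | anonymous reports | $\Theta(se^{-\epsilon})$ | $\Theta(se^{-\epsilon})$ |

Identified feedback divides the exponent of the error by $s$, and shuffling restores it. With $d=1$, $s=\lceil\epsilon\rceil$ and the smallest admissible $T$ and $n$, the gain is $n^{1/12-o(1)}$. Case (b) gives a gain of $\Theta(e^{\epsilon/2})$ with a single round of feedback.

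The contributions are as follows.

- We prove a lower bound for identified feedback that holds for every sparsity with polynomially many users (Theorem 4.2).
- We give a general lemma that converts anonymity into accuracy (Lemma 6.1), and a mechanism that attains the oblivious rate through it.
- For large $d$, we extend the separation, up to logarithmic factors, to mean queries on slowly changing binary streams (Theorems 4.2 and 6.2).
- For $\epsilon\le1$, we match every unbiased offline randomizer under shuffled feedback, up to a constant factor (Theorem 6.3). This includes streams of bounded $\ell_2$-norm, which [1] left for future work.

### 1.2 Organization

Section 2 reviews related works and Section 3 defines the models. Section 4 treats identified feedback. Section 5 describes the main mechanism, and Section 6 analyzes accuracy under shuffling. Section 7 concludes. Proofs appear in the appendices.

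## 2 RELATED WORKS

### 2.1 Locally Private Protocols

Erlingsson et al. [2] combined sparsity of changes with a dyadic hierarchy. Ohrimenko, Wirth and Wu [3] improved the dependence on sparsity by precomputing correlated noise. ExSub [1] also precomputes part of its randomness. These accuracy guarantees concern fixed streams.

The factor $e^{-\epsilon}$ for offline categorical data is known [4]. Our oblivious lower bound is a standard Assouad argument in the style of [5, 6], included for completeness.

### 2.2 Adaptive Streams

Jain et al. [7] formalized adaptive continual release in the central model. Denisov et al. [8] showed that pure privacy on fixed streams implies pure privacy on adaptive streams. Accuracy need not transfer. Bun, Gaboardi and Wagaman [9] separated the two settings with a correlated-vector search problem, and Li, Wang and Ye [10] separated them under relative error. Our separation concerns ordinary mean estimation in the local model. Unlike manipulation attacks [11], it needs no dishonest users.

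### 2.3 Shuffling and Robustness

Shuffling amplifies privacy [2], as the blanket [12] and clone [13] decompositions explain. Our anonymity lemma borrows the blanket decomposition. The idea that hiding an algorithm's randomness protects it against adaptive inputs comes from adaptive data analysis [14] and robust streaming [15]. We use a direct second-moment calculation in place of a generalization theorem.

## 3 BACKGROUND

Write $d'=dT$, $K=e^\epsilon$ and $\gamma=K^{1/s}-1$. Besides $\mathcal S$, we consider the class $\mathcal C$ of streams in $\{0,1\}^{d\times T}$ that start from $x_0=0$ and make at most $s$ coordinate changes.

### 3.1 Protocols and Privacy

At timestamp $t$, user $i$ receives $x_{i,t}\in\mathbb R^d$. The users and the server then exchange a bounded number of messages from finite alphabets. Users may keep private state. The server outputs $\hat\theta_t$, a function of the transcript $Z_t$ so far. The error is
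$$\mathbb E\sum_{t=1}^T\|\hat\theta_t-\theta_t\|_2^2,\qquad \theta_t=\frac1n\sum_{i=1}^n x_{i,t}.$$

The protocol is **$\epsilon$-LDP** if changing one fixed stream changes the probability of each transcript by a factor of at most $K$. We always impose this on the unshuffled transcript. Since the parties use independent coins,
$$\mathbb P[Z_t=z\mid x_1,\dots,x_n]=c(z)\prod_iQ_i(z\mid x_i).\tag{1}$$
Here $Q_i(z\mid x)$ depends only on $x_{\le t}$, and $Q_i(z\mid x)\le KQ_i(z\mid x')$ for every feasible $z$.

### 3.2 Feedback Models

An *environment* chooses the inputs, keeping each stream in the given class. It may use its own coins and past choices.

- An **oblivious** environment sees no messages.
- An **identified** environment sees $Z_{t-1}$ before choosing the inputs at time $t$.
- In the **shuffled** setting, the server sends nothing. For each past entry, the server and the environment see the multiset of reported symbols. This is the online shuffling of [1].

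Each minimax error is an infimum over protocols of a supremum over environments. The server could shuffle reports itself, and randomizing an estimate cannot reduce squared error. Hence $R_{\rm sh}\ge R_{\rm obl}$.

Our shuffled upper bounds hold against a stronger, **pseudonymous** environment. It sees all past messages labelled by persistent pseudonyms, which are assigned by a secret uniform permutation.

### 3.3 A Testing Bound

Our lower bounds use *separable* environments. Each user has a latent state that determines its inputs so far. States are updated independently, by kernels that depend on the user's own state, the transcript, and global coins of the environment. The law of these coins depends only on the transcript and earlier global coins.

Let $\mathcal F_t$ consist of the transcript and global coins through time $t$. Multiplying user $i$'s kernels along $\mathcal F_t$ gives a distribution $\pi_{i,t}$ on its state histories. By (1), users are independent given $\mathcal F_t$, and
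$$\text{posterior of user }i\ \propto\ \pi_{i,t}(\cdot)\,Q_i(Z_t\mid\cdot).\tag{2}$$
In particular, the posterior is at most $K\pi_{i,t}$.

**Lemma 3.1 (Assouad bound).** *Let $\xi$ be uniform in $\{\pm1\}^D$. Suppose that under each $P_\xi$ the users' states are independent given an observation $Z$. Suppose that flipping $\xi_j$ multiplies the joint law by $\prod_i(1+h_{ij})$, where $h_{ij}$ depends on $\xi$ and user $i$'s state, has mean zero under $P_\xi$, and satisfies $|h_{ij}|\le1/2$. Put*
$$I=\frac1D\sum_{i,j}\mathbb E\big[\mathbb E_\xi[h_{ij}\mid Z]^2\big].$$
*Then for every estimator $\hat\theta(Z)$ and all fixed $m\in\mathbb R^D$ and $\beta\ge0$,*
$$\mathbb E\|\hat\theta-m-\beta\xi\|_2^2\ge D\beta^2(2-I)/4.$$

We take $\bar\theta=m+\beta\xi$ to be a conditional mean of the target $\theta$, and then use
$$\|\hat\theta-\theta\|_2^2\ge\tfrac12\|\hat\theta-\bar\theta\|_2^2-\|\theta-\bar\theta\|_2^2.\tag{3}$$

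**Proposition 3.2 (Fixed streams).** *If $\epsilon\ge1$, $d'\ge\max(s,200K)$ and $n\ge2d'^2$, then $R_{\rm obl}(\mathcal S)\ge d's/(200nK)$.*

See Appendix A for both proofs.

## 4 THE COST OF IDENTIFIED FEEDBACK

### 4.1 Upper Bound

A protocol is unaffected by feedback if each report gives an unbiased estimate conditionally on the entire past. This yields the following bound (see Appendix B).

**Proposition 4.1.** *For $\epsilon\ge1$ and all $n,d,T,s$, we have $R_{\rm id}(\mathcal S)=O\big((d'/\gamma+s)/n\big)$.*

### 4.2 Lower Bounds

With enough users and timestamps, neither biased estimators nor interaction can improve this rate.

**Theorem 4.2 (Long streams).** *If $\epsilon\ge1$, $T\ge CsK^2$ and $n\ge d^2T^6$, then both $R_{\rm id}(\mathcal S)$ and $R_{\rm id}(\mathcal C)$ are $\Omega(dT/(n\gamma))$.*

**Theorem 4.3 (Two timestamps).** *If $\epsilon\ge1$, $s=T=2$, $d\ge CK^2$ and $n\ge2d^4$, then $R_{\rm id}(\mathcal S)=\Omega(d/(n\sqrt K))$.*

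See Appendices C and D for the proofs.

**Proof idea for Theorem 4.2.** For each user, the environment maintains a candidate stream that the user holds with small probability. It extends the candidate by a new value whenever the resulting report would be very informative. After $s$ such steps, it restarts from the zero stream.

Privacy forces each attempt to remain unfinished with probability $\Omega(K^{-2})$. So there are only $O(sK^2)$ informative steps in expectation. At all other timestamps, changing the candidate's next value has little effect on the transcript. The environment uses those timestamps to shift the mean without being detected.

## 5 THE FIRSTHIT MECHANISM

We flatten the stream into $d'$ entries, ordered by time. In this section and the next, $t$ indexes entries. Allowing the environment to react after each entry only strengthens it.

### 5.1 Mechanism Design

FirstHit takes its saturation principle from ExSub: once an output has matched a non-zero input, later outputs carry no signal. It uses independent background noise in place of an output of fixed size.

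Let $\epsilon\ge1$, $\lambda=1/(8s)$ and $q=1/(sK)$. Let $\mu_q$ give probability $q$ to each of $\pm1$, and the remaining probability to $0$.

**Definition 5.1 (FirstHit).** Initialize $U=L=1$. On entry $x_t$:

1. If $x_t=0$, send $z_t\sim\mu_q$ and keep the state.
2. Otherwise, send $z_t=x_t$ with probability $\lambda U/L$, and send $z_t\sim\mu_q$ with the remaining probability. Then put $B=\mathbf 1[z_t=x_t]$ and update
$$(L,U)\leftarrow\Big(L+\lambda U\frac{B-q}{q},\ \ U\frac{1-B}{1-q}\Big).$$

The server outputs $\hat\theta_t=\sum_iz_{i,t}/(n\lambda)$. Each user stores two numbers and sends at most $2d'/(sK)+1$ non-zero symbols in expectation.

### 5.2 Privacy Guarantee

**Proposition 5.2.** *For $\epsilon\ge1$, FirstHit is well defined and $\epsilon$-LDP on $\mathcal S$. Moreover, $0\le U\le2$ and $3/4\le L\le1+K/4$.*

*Proof.* We have $U\le(1-q)^{-s}\le(1-1/K)^{-1}\le2$. Before the first match, each non-zero entry lowers $L$ by at most $1/(4s)$. The first match raises $L$ by at most $2\lambda/q=K/4$ and sets $U=0$, which freezes the state. This proves the bounds and gives $\lambda U/L\le1$.

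The ratio of the conditional law of $z_t$ to $\mu_q$ is $L_t/L_{t-1}$. So $L_t$ is the density of the first $t$ reports with respect to $\mu_q^{\otimes t}$. Two inputs therefore have likelihood ratio at most $(4+K)/3\le K$. ∎

The conditional mean of $z_t/\lambda$ is $\kappa_tx_t$, where $\kappa_t=U_{t-1}/L_{t-1}$. An identified environment can compute $\kappa_t$ and exploit it. We next show that an anonymous environment gains little.

## 6 ACCURACY WITH ONLINE SHUFFLING

Suppose all users run the same online randomizer. Let $L_t(x,z)$ be the density of its first $t$ reports with respect to $\mu^{\otimes t}$, for a fixed law $\mu$.

A **null experiment of size $m$** generates a stream $x$ in the class and $m$ noise sequences $z^1,\dots,z^m$. At each step, $x_t$ is chosen first, with arbitrary dependence on the past and on other randomness. Then $z_t^1,\dots,z_t^m$ are drawn afresh and independently from $\mu$.

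**Lemma 6.1 (Accuracy from anonymity).** *Suppose $L_t\ge1/2$ always. For $0\le t\le d'$, let $f_t(x,z)$ be a real function of $x_{\le t+1}$ and $z_{\le t}$. Suppose that every null experiment, of every size $m$, satisfies*
$$\sum_t\mathbb E\Big(\sum_{a=1}^mL_t(x,z^a)f_t(x,z^a)\Big)^2\le\Gamma m.$$
*Then, against every pseudonymous environment,*
$$\sum_t\mathbb E\Big(\frac1n\sum_{i=1}^nf_t(x_i,z_i)\Big)^2\le\frac{6\Gamma}{n}.$$

See Appendix E for the proof. The lemma reduces the analysis of feedback to a calculation about pure noise. We apply it twice, with proofs in Appendix F.

**Theorem 6.2 (Sparse streams).** *Let $\epsilon\ge1$. For all $n,d,T,s$ and every pseudonymous environment, FirstHit has error*
$$O\Big(\frac sn\Big(\frac{dT}{K}+s+K\Big)\Big)$$
*on $\mathcal S$. Applied to dyadic residues, it has error*
$$O\Big(\frac{Ts\log^2(2T)}{n}\Big(\frac dK+s+K\Big)\Big)$$
*on $\mathcal C$.*

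For $d\ge sK^2$, the second bound is $O(dTs\log^2(2T)/(nK))$. Together with Theorem 4.2, this gives the separation for the mean queries studied in [1].

*Proof of Theorem 1.1.* In both cases $d'\ge CsK^2$ and $n\ge2d'^2$. Since $\gamma\le K$, the terms containing $d'$ dominate in Proposition 4.1 and in the first bound of Theorem 6.2. The matching lower bounds are Proposition 3.2 and Theorems 4.2 and 4.3. In case (b), note that $\gamma=\Theta(\sqrt K)$. ∎

For small budgets, anonymity protects arbitrary classes of streams.

**Theorem 6.3 (General streams).** *Let $0<\epsilon\le1$ and $\mathcal X\subseteq\mathbb R^{d'}$. Suppose an offline $\epsilon$-LDP randomizer outputs an unbiased estimate of each $x\in\mathcal X$. Let $\Sigma$ be a positive definite matrix that dominates its covariance at some input. Then an online $\epsilon$-LDP protocol, sending one bit per entry, satisfies*
$$\mathbb E\langle c,\hat\theta-\theta\rangle^2=O(c^\top\Sigma c/n)$$
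*for all $n$, all fixed $c\in\mathbb R^{d'}$, and every pseudonymous environment. On the Euclidean unit ball, the bound $O(\|c\|_2^2/(n\epsilon^2))$ is attainable.*

## 7 CONCLUSION AND DISCUSSION

In the regimes of Theorem 1.1, online estimation under feedback matches the offline rate when reports are anonymous. When they are identified and $s\ge2$, every protocol loses a factor exponential in $\epsilon$. Shuffling therefore has a role in accuracy, separate from privacy amplification.

**Discussion on the assumptions.** The lower bounds concern pure LDP and a computationally unbounded environment that knows the protocol. They need polynomially many users, and we do not determine the optimal error below that threshold. The term $sK/n$ in Theorem 6.2 matters when $dT<K^2$. Whether shuffled feedback has an unavoidable cost in that range remains open.

## REFERENCES

[1] S. Wang, J. Li, B. Xin, and W. Yang. SaO₂: Optimal Online Locally Private Data Analytics with Stronger Shuffle Amplification. Manuscript, 2023.

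[2] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

[3] O. Ohrimenko, A. Wirth, and H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. *PODS*, 2022.

[4] M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.

[5] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[6] J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

[7] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.

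[8] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

[9] M. Bun, M. Gaboardi, and C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029, 2026.

[10] B. Li, W. Wang, and P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

[11] A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[12] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[13] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. *FOCS*, 2021.

[14] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

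[15] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

[16] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

[17] J. Nash. Non-cooperative games. *Annals of Mathematics*, 1951.

[18] R. Salem and A. Zygmund. On lacunary trigonometric series. *PNAS*, 1947.

## A PROOFS OF THE TESTING BOUNDS

*Proof of Lemma 3.1.* Fix $\xi$ and $j$, and put $v_i=\mathbb E_\xi[h_{ij}\mid Z]$. By conditional independence, flipping $\xi_j$ multiplies the law of $Z$ by $\prod_i(1+v_i)$. We have $\mathbb E_\xi v_i=0$, and $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. So the KL divergence between the two laws is at most $\sum_i\mathbb E_\xi v_i^2$.

By Pinsker's inequality, their total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2+\mathrm{KL}/4$. The average squared error in coordinate $j$ under the two laws is at least $\beta^2(1-\mathrm{TV})$. Average over $\xi$ and sum over $j$. ∎

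*Proof of Proposition 3.2.* Take $s$ disjoint blocks of $\ell=\lfloor d'/s\rfloor$ entries, so that $D=s\ell\ge d'/2$. Independently for each user and block, place one non-zero entry uniformly. At position $j$, its sign has mean $b\xi_j$, where
$$b^2=\frac{4\ell D}{25nK}\le\frac1{25}.$$
Then $\beta=b/\ell$, and
$$h_{ij}=\frac{-2b\xi_jx_{ij}}{1+b\xi_jx_{ij}},\qquad |h_{ij}|\le\frac{5b}2|x_{ij}|.\tag{4}$$

For fixed $i$, these functions have mean zero and are orthogonal. Within a block their supports are disjoint, and different blocks are independent. Let $w$ be the posterior density relative to the prior, given $Z_T$. Its second moment under the prior is at most $K$. Bessel's inequality gives
$$\sum_j\mathbb E_\xi[h_{ij}\mid Z_T]^2=\sum_j\langle h_{ij},w\rangle^2\le\frac{25b^2K}{4\ell}.$$
Thus $I\le1$. The sampling variance is at most $s/n$. By Lemma 3.1 and (3), the error is at least
$$\frac{Ds}{50nK}-\frac sn\ge\frac{d's}{200nK}.\qquad∎$$

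## B PROOF OF THE IDENTIFIED UPPER BOUND

We construct conditionally unbiased estimates of each entry. Different users' errors are then conditionally independent and centered, so their variances add.

**Case $\gamma\ge2$.** We use asymmetric randomized response, as in [16]. Put $q=1/\gamma$. On input $0$, send $z\sim\mu_q$. On input $x\ne0$, send $x$ with probability $1/2$, and $z\sim\mu_q$ otherwise.

Each non-zero entry contributes a factor in $[1/2,(1+\gamma)/2]$ to the density relative to noise. The privacy ratio is therefore at most $(1+\gamma)^s=K$. The estimate $2z$ is conditionally unbiased, and its total second moment is at most $8d'/\gamma+4s$.

**Case $\gamma<2$.** We first construct a $1$-LDP randomizer. Put $q=1/(4s)$ and $\eta=1/6$. The user tracks the density $L$ of its reports relative to noise. On input $0$, it sends $z\sim\mu_q$. On input $x\ne0$, it sets $b=1$ if $L\le1$ and $b=-1$ otherwise, and uses
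$$\mathbb P[z=bx]=q(1+b\eta),\qquad\mathbb P[z=-bx]=q.$$
The remaining probability goes to $0$. The estimate $z/(q\eta)$ is conditionally unbiased and has second moment $O(s)$.

At a non-zero entry, the report $bx$ moves $\ln L$ in the direction of zero by at most $2\eta$. The report $-bx$ leaves it unchanged, and the report $0$ moves it by at most $\eta/s$. By induction, $|\ln L|\le2\eta+k\eta/s\le1/2$ after $k\le s$ non-zero entries. This proves $1$-LDP.

Averaging $\lfloor\epsilon\rfloor$ independent copies gives error $O(d's/(n\epsilon))$. Since $\gamma<2$ implies $\gamma\le2\epsilon/s$, this is $O(d'/(n\gamma))$. ∎

## C PROOF OF THE LOWER BOUND FOR LONG STREAMS

We treat both classes together. Describe a stream by symbols $u_t\in\{0,\dots,d\}$, at most $s$ of which are non-zero. With $e_0=0$, set $x_t=e_{u_t}$ for $\mathcal S$, and $x_t=x_{t-1}\oplus e_{u_t}$ for $\mathcal C$. Replacing $u_t=0$ by $j\ge1$ changes $x_t$ by $\sigma_je_j$, where $\sigma_j\in\{\pm1\}$ is determined by the earlier symbols.

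Fix a protocol and put
$$g=(4K)^{1/s}-1,\qquad\rho=\frac{2^{-16}}{TK},\qquad p=\frac1{4dT},\qquad\beta^2=\frac1{256ng}.$$
We have $1/s\le\gamma\le g\le4\gamma+3/s\le7\gamma$ and $sg\le4K$. The assumptions on $n$ and $T$ give
$$\beta\le\frac{\sqrt s}{16dT^3}\le\frac{\rho p}{15K}.\tag{5}$$

### C.1 The Environment

For each user $i$, the environment runs successive *attempts*, each with a candidate prefix $y_i$. At every timestamp it draws a fresh uniform $\xi_t\in\{\pm1\}^d$ and chooses one of the following actions for the user.

- **Advance with $j\in\{0,\dots,d\}$:** append $j$ to $y_i$.
- **Probe:** append $0$ to $y_i$.

An attempt finishes after $s$ advances. The next attempt starts from the all-zero prefix of the current length. The actions and signs are the global coins.

Each user also has an independent latent label. Each label $1,\dots,T$ has probability $\rho$, and label $0$ has the remaining probability. A user with label $k$ is *on track* during its $k$-th attempt, unless it has left that attempt. A user who is not on track receives symbol $0$.

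At an advance with $j$, an on-track user receives $j$. At a probe, let $\omega_i$ be the posterior probability, given $\mathcal F_{t-1}$, that the user is on track. An on-track user receives each $j\ge1$ with probability
$$p+\xi_{t,j}\sigma_j\beta/\omega_i,\tag{6}$$
and then leaves the attempt. Otherwise it receives $0$. An unfinished attempt has at most $s-1$ advances, so every stream is admissible.

Define
$$L_{i,t}(x)=\frac{Q_i(Z_t\mid x)}{Q_i(Z_t\mid0)}\in[1/K,K],\qquad S_{i,t}=\mathbb E_{\pi_{i,t}}L_{i,t}.$$
Label $0$ has probability $1-T\rho$, so $S_{i,t}\in[1/2,2]$.

We check by induction that $\beta/\omega_i\le p/5$, so that (6) is valid. If this held at earlier times, then $\pi_{i,t-1}$ gives the on-track state mass at least $\rho(1-6dpT/5)=0.7\rho$. By (2), $\omega_i\ge\rho/(3K)$. Now apply (5).

Let $P$ be the law of the execution. Let $P^i$ be the law obtained by feeding user $i$ the zero stream, while keeping all other rules of the environment. By (1), the density of $P$ relative to $P^i$ on $\mathcal F_t$ is $S_{i,t}$. For fixed $x$, the process $L_{i,t}(x)$ is also a likelihood ratio relative to $P^i$. Hence
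$$r_{ij}=\frac{L_{i,t}(y_i,j)}{L_{i,t-1}(y_i)},\qquad 0\le j\le d,$$
has mean one under $P^i$, given $\mathcal F_{t-1}$ and the current global coins. Here $y_i$ is the candidate before the current step.

### C.2 Choosing the Actions

In an interactive protocol, the law of $r_{ij}$ depends on the actions chosen for other users. We resolve this dependence with a finite game, defined for each value of $\mathcal F_{t-1}$.

Player $i$ receives payoff $1+g$ for probing. For advancing with $j$, it receives
$$\mathbb E^i[r_{ij}^2\mid\mathcal F_{t-1},\text{ actions of the other players}].$$
This expectation includes the average over $\xi_t$. The law inside it does not depend on player $i$'s action, because that user receives zeros under $P^i$.

Every finite game has an equilibrium in independent mixed strategies [17]. The environment draws the actions from one such equilibrium, independently of $\xi_t$. Given $\mathcal F_{t-1}$ and player $i$'s action, the equilibrium conditions give
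$$\text{advance with }j\ \Rightarrow\ \mathbb E^ir_{ij}^2\ge1+g,\tag{7}$$
$$\text{probe}\ \Rightarrow\ \mathbb E^i(r_{ij}-1)^2\le g\quad\text{for all }0\le j\le d.\tag{8}$$

### C.3 Advances Are Rare

Condition on the history at the start of an attempt of user $i$. Let $\Lambda_t$ be $L_{i,t}$ evaluated at its candidate, and let $k_t$ count its advances. Under $P^i$, the process $\Lambda_t$ is a martingale starting at one. Moreover,
$$N_t=\Lambda_t^2(1+g)^{-k_t}$$
is a submartingale. This follows from (7) at advances and from Jensen's inequality at probes.

Stop at the time $\tau$ when the attempt finishes or the stream ends. If the attempt finishes, then $N_\tau=\Lambda_\tau^2/(4K)\le\Lambda_\tau/4$. Otherwise $N_\tau\le K^2$. Optional stopping gives
$$1\le\tfrac14+K^2P^i[\text{the attempt never finishes}].$$

Each attempt is therefore the last with conditional probability at least $1/(2K^2)$. The expected number of advances is at most $2sK^2$ under $P^i$. Since $S_{i,T}\le2$, it is at most $4sK^2\le T/2$ under $P$.

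Let $a_t$ be the fraction of users probed at time $t$. By Jensen's inequality,
$$\frac1T\sum_t\mathbb Ea_t^2\ge\frac14.\tag{9}$$

### C.4 Probes Are Hard to Detect

Condition on $\mathcal F_{t-1}$ and the current actions. By (6), the mean of $\theta_t$ given $\xi_t$ is $\bar\theta_t=m_t+a_t\beta\xi_t$, where $m_t$ does not depend on $\xi_t$.

Flipping $\xi_{t,j}$ affects only probed users. For such a user, it moves conditional probability $2\beta/\omega_i\le2p/5$ between the on-track symbols $j$ and $0$. Both symbols have probability at least $4p/5$. So the resulting $h_{ij}$ has mean zero and satisfies $|h_{ij}|\le1/2$. By (2),
$$\mathbb E[h_{ij}\mid\mathcal F_t]=2\beta\,\xi_{t,j}\sigma_j\,(r_{i0}-r_{ij})\frac{S_{i,t-1}}{S_{i,t}}.$$

The conditional density of $P$ relative to $P^i$ at this step is $S_{i,t}/S_{i,t-1}$. Since $S_{i,t-1}/S_{i,t}\le4$, the second moment of the displayed quantity is at most $16\beta^2\,\mathbb E^i(r_{i0}-r_{ij})^2$. Average over $\xi_t$ and the other players' actions. By (8), the result is at most $64\beta^2g$.

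Thus the quantity $I_t$ in Lemma 3.1 satisfies $\mathbb EI_t\le64n\beta^2g=1/4$. That lemma, $a_t\le1$ and (9) give
$$\sum_t\mathbb E\|\hat\theta_t-\bar\theta_t\|_2^2\ge\frac{d\beta^2}{4}\sum_t\mathbb E[2a_t^2-I_t]\ge\frac{dT}{2^{12}ng}.$$

Finally, $\mathbb E\|x_{i,t}\|_2^2\le sT\rho$. Conditional independence and $sg\le4K$ yield
$$\sum_t\mathbb E\|\theta_t-\bar\theta_t\|_2^2\le\frac{sT^2\rho}{n}\le\frac{T}{2^{14}ng}.$$
By (3), the error is at least $dT/(2^{14}ng)$. Since $g\le7\gamma$, the theorem follows. ∎

## D PROOF OF THE LOWER BOUND FOR TWO TIMESTAMPS

At time $1$, give each user one non-zero entry at a uniform position. At position $j$, its sign has mean $b\xi_j$, where $\xi$ is uniform and
$$b^2=\frac{4d^2}{25n\sqrt K}\le\frac1{25}.$$
Given $\mathcal F_1$, let $j_i$ be user $i$'s most likely position and $p_i$ its posterior probability. Put $\bar p=\frac1n\sum_ip_i\ge1/d$.

**Case $\mathbb E\bar p\le\sqrt K/d$.** By (4), $\sum_j\mathbb E[h_{ij}\mid\mathcal F_1]^2\le25b^2p_i/4$. Hence $I\le25nb^2\mathbb E\bar p/(4d)\le1$. Lemma 3.1, with $\beta=b/d$, gives
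$$\mathbb E\|\hat\theta_1-\bar\theta_1\|_2^2\ge\frac d{25n\sqrt K}.$$

**Case $\mathbb E\bar p>\sqrt K/d$.** Condition on $\mathcal F_1$, draw a fresh uniform $\xi'$, and set
$$b'^2=\frac{4d^3}{25nK\bar p}\le\frac1{25}.$$
At time $2$, give each user a new uniform position $j$. Its sign has mean $b'\xi'_j$ if the user's first position was $j_i$, and mean zero otherwise. Then $\beta=\bar pb'/d$.

By (2), each pair of positions has posterior probability at most $K/d^2$ given $\mathcal F_2$. Bounding $h_{ij}$ as in (4), we obtain
$$\sum_j\mathbb E[h_{ij}\mid\mathcal F_2]^2\le\frac{25b'^2K}{4d^2}\,\mathbb P[\text{first position is }j_i\mid\mathcal F_2].$$
Hence $I\le25nb'^2K\bar p/(4d^3)=1$. Lemma 3.1 gives conditional error at least $\bar pd^2/(25nK)$ about $\bar\theta_2$. Its expectation exceeds $d/(25n\sqrt K)$.

In both cases the sampling variance at the relevant timestamp is at most $1/n$. By (3), the error is at least
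$$\frac{d}{50n\sqrt K}-\frac1n\ge\frac d{100n\sqrt K}.\qquad∎$$

## E PROOF OF THE ANONYMITY LEMMA

Write $G_t=L_tf_t$. Fix the environment's coins and the pseudonyms. The inputs are then functions of earlier messages, and the joint density of the messages through step $t$ is $\prod_iL_t(x_i,z_i)$. Replacing a user by pure noise removes its factor from this product. We expand the square in the conclusion.

**Diagonal terms.** Let $\mathbb E^{(i)}$ denote expectation when user $i$ sends pure noise. This is a null experiment of size one for $x_i$. Since $L_t\ge1/2$,
$$\sum_t\mathbb Ef_t(x_i,z_i)^2=\sum_t\mathbb E^{(i)}[L_tf_t^2]\le2\sum_t\mathbb E^{(i)}G_t^2\le2\Gamma.$$

**Off-diagonal terms.** For $i\ne j$, replacing both users by noise gives
$$\mathbb E[f_t(x_i,z_i)f_t(x_j,z_j)]=\mathbb E^{(ij)}[G_t(x_i,z_i)G_t(x_j,z_j)].$$

For each $x$, the functions $2L_t-1$ form a non-negative martingale of mean one, and they depend only on the prefixes. So they define an online randomizer. Every other user can therefore be simulated by a fair initial coin that selects either this randomizer or pure noise.

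Condition on the set $\mathcal N$ of noise users, including $i$ and $j$, and let $m=|\mathcal N|$. Generate the noise sequences by pseudonym. The matching between the users of $\mathcal N$ and their pseudonyms affects neither the environment's view nor any input. It is thus uniform given the view and the inputs. Consequently, we may replace $(z_i,z_j)$ by $(z_a,z_b)$ for a uniform ordered pair of distinct $a,b\in\mathcal N$. The conditional expectation becomes that of
$$\frac{\Big(\sum_aG_t(x_i,z_a)\Big)\Big(\sum_bG_t(x_j,z_b)\Big)-\sum_aG_t(x_i,z_a)G_t(x_j,z_a)}{m(m-1)}.$$

Each of $x_i$ and $x_j$ forms a null experiment with the sequences in $\mathcal N$, and also with each single such sequence. Sum over $t$ and apply Cauchy–Schwarz. The result is at most $2\Gamma/(m-1)$.

Since $m-2\sim\mathrm{Binomial}(n-2,1/2)$, we have $\mathbb E[1/(m-1)]\le2/(n-1)$. Each ordered pair therefore contributes at most $4\Gamma/(n-1)$. Adding all terms and dividing by $n^2$ gives $6\Gamma/n$. ∎

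## F PROOFS OF THE SHUFFLED ERROR BOUNDS

### F.1 Proof of Theorem 6.2

Split the error at entry $t$ into noise and bias:
$$\hat\theta_t-\theta_t=\frac1n\sum_i\Big(\frac{z_{i,t}}\lambda-\kappa_{i,t}x_{i,t}\Big)+\frac1n\sum_i(\kappa_{i,t}-1)x_{i,t}.$$

**Noise.** The noise terms are orthogonal across users and entries. Each user deliberately sends its input at most once. The total second moment is therefore at most
$$\frac{2qd'+1}{n\lambda^2}=\frac{128d's/K+64s^2}{n}.$$

**Bias.** Apply Lemma 6.1 with $f_{t-1}=(\kappa_t-1)x_t$ and $f_{d'}=0$. Then $L_{t-1}f_{t-1}=A_{t-1}x_t$, where $A=U-L$.

In a null experiment, $U$ and $L$ are martingales of mean one. By their ranges in Proposition 5.2, their variances are at most $1$ and $K/16$. So $\mathbb EA_t^2\le2+K/8\le K$.

The martingales $A^a$ of different noise sequences have conditionally independent increments and are therefore orthogonal. Sparsity and Doob's $L^2$ inequality give
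$$\mathbb E\sum_tx_t^2\Big(\sum_aA^a_{t-1}\Big)^2\le s\,\mathbb E\max_t\Big(\sum_aA_t^a\Big)^2\le4sKm.$$
The total squared bias term thus has expectation at most $24sK/n$. This proves the first bound.

**Slowly changing streams.** Let $H=\lfloor\log_2T\rfloor+1$. At the end of each dyadic interval $(a,b]$, feed the residue $x_b-x_a$ to FirstHit with sparsity $sH$. The estimate at each timestamp is the sum of at most $H$ residue estimates, and each residue is used at most $T$ times.

By orthogonality, background noise contributes $O(dTsH^2/(nK))$, and deliberate reports contribute $O(Ts^2H^2/n)$. By Cauchy–Schwarz, the bias terms contribute at most $HT\cdot24sHK/n$. Adding these proves the second bound. ∎

### F.2 Proof of Theorem 6.3

**The unit ball.** Let $\mu$ be uniform on $\{\pm1\}$, and put $\eta=\epsilon/5$ and $\iota=\sqrt{-1}$. We use a classical complex Riesz product [18]:
$$\Pi_t=\prod_{r\le t}(1+\iota x_rz_r),\qquad L_t=1+\eta\operatorname{Im}\Pi_t.$$
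Since $|\Pi_t|\le\sqrt e$, we have $|L_t-1|\le\epsilon/3$. The process $L_t$ is a martingale under noise. Sending $z_t$ with probability $L_t/(2L_{t-1})$ therefore defines an online $\epsilon$-LDP randomizer. The server averages $z/\eta$.

Let $\|c\|_2=1$ and $Y_t=\sum_{r\le t}c_r(z_r/\eta-x_r)$. Apply Lemma 6.1 with $f_{d'}=Y_{d'}$ and all other $f_t$ equal to zero.

In a null experiment, $L_t-L_{t-1}=\eta x_tz_t\operatorname{Re}\Pi_{t-1}$. The predictable increment of $L_tY_t$ is therefore $c_tx_tA_{t-1}$, where $A=\operatorname{Re}\Pi-L$ is a martingale of mean zero with $|A|\le3$. Hence
$$L_{d'}Y_{d'}=M+\sum_tc_tx_tA_{t-1},$$
where $M$ is the final value of a martingale of mean zero. Since $\sum_t|c_tx_t|\le1$,
$$\|M\|_{L^2}\le\tfrac43(1/\eta+1)+3\le3/\eta.$$

Now sum over the $m$ noise sequences. The martingales $M^a$ are orthogonal, so their sum has $L^2$-norm at most $3\sqrt m/\eta$. The remaining sum is bounded by $\max_t|\sum_aA_t^a|$. By Doob's inequality, its $L^2$-norm is at most $6\sqrt m$. Thus $\Gamma=O(\epsilon^{-2})$, which proves the bound for the unit ball.

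**General classes.** Let $W$ be the offline output, let $Q_x$ be its law on input $x$, and let $x^0$ be an input with covariance at most $\Sigma$. Unbiasedness and $|dQ_x/dQ_{x^0}-1|\le2\epsilon$ give, for all $c$,
$$|\langle c,x-x^0\rangle|=\Big|\mathbb E_{x^0}\Big[\Big(\frac{dQ_x}{dQ_{x^0}}-1\Big)\langle c,W-x^0\rangle\Big]\Big|\le2\epsilon\sqrt{c^\top\Sigma c}.$$

Write $\Sigma=BB^\top$ with $B$ lower triangular, as in streaming matrix mechanisms [8]. The vector $v=B^{-1}(x-x^0)/(2\epsilon)$ lies in the unit ball and can be computed online. Run the unit-ball protocol on $v$, obtaining a mean estimate $\hat v$. The output $\hat\theta=x^0+2\epsilon B\hat v$ is also computable online, and
$$\mathbb E\langle c,\hat\theta-\theta\rangle^2=4\epsilon^2\cdot O\Big(\frac{\|B^\top c\|_2^2}{n\epsilon^2}\Big)=O\Big(\frac{c^\top\Sigma c}{n}\Big).\qquad∎$$
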